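# Spherical Deconvolution with Anisotropic von Mises–Fisher Errors

Claude

*Autonomous unpublished manuscript*

A density on the 2-sphere is observed through rotational errors whose density is proportional to $\exp(\operatorname{tr}F^tg)$, where $F$ is a known $3\times3$ matrix. We ask for which $F$ the density can be recovered, and how well. When $F$ has distinct singular values, the rotational Fourier transform of the error is shown to be diagonalized by Lamé harmonics, with eigenvalues that are integrals of weights having at most one sign change. It follows that, for $F$ of rank at least two, the problem is identifiable whenever $\det F\geq0$. If $\det F<0$ and the error has a unique mode, identifiability fails for infinitely many multiples $rF$: exactly $l$ of them in degree $l$, counted with multiplicity, all in an explicit interval. For each fixed $F$ of rank at least two, we determine the minimax $L^2$ risk for the identifiable part of the density, over Sobolev balls of order $s>1/2$, with relative error $O(\log\log n/\log n)$. To this accuracy it depends on $F$ only through the sum of the two smallest singular values.

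*AMS subject classifications:* 62G07; 62H11; 33E10.

*Key words and phrases:* identifiability; Lamé harmonics; matrix Fisher distribution; minimax; rotational Fourier transform; Sobolev spaces.

## 1. INTRODUCTION

In spherical deconvolution one observes copies of $Z=\varepsilon X$, where $X$ is a random point of $S^2$ and $\varepsilon$ is an independent random rotation, and one wishes to estimate the density of $X$. Healy *et al.* (1998) constructed a consistent estimator by inverting the rotational Fourier transform of the error. Kim and Koo (2002) proved that it is rate optimal when the operator norms of this transform and of its inverse are reciprocal in a suitable sense. Sharp constants for super-smooth errors were found by Efromovich (1997) on the circle and by Kim *et al.* (2004) on the sphere.

The standard parametric model for a random rotation is the von Mises–Fisher matrix distribution of Khatri and Mardia (1977), with density proportional to $\exp(\operatorname{tr}F^tg)$. Kim and Koo (2002, Section 5) treat the case in which $F$ is a positive multiple of a rotation. Schur's lemma then reduces each Fourier matrix to a scalar, and the Clebsch–Gordan formula shows that the scalar is positive. This case is the basic example of a log-super-smooth error, for which rates are powers of $\log n/\log\log n$; see Kim (2000), Kim and Richards (2001), and Jeon and Van Keilegom (2023). It describes an instrument which is equally accurate about all three axes.

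What happens if the three accuracies differ? Schur's lemma is no longer available, and it is not even clear that the Fourier matrices are invertible. For general $F$ the normalizing constant and low order moments are well studied, see Sei *et al.* (2013) and Lee (2018), but we know of no description of the spectrum in all degrees. We give one here. Its most unexpected consequence is that an analytic, unimodal and arbitrarily concentrated error of this family can erase part of the signal completely. We can count the concentrations at which this happens.

The paper is arranged as follows.

Section 2 fixes notation and recalls the Lamé harmonics.

Section 3 states the statistical results, which concern identifiability, the operator norms and the minimax risk.

Section 4 discusses examples, including the meaning of a negative determinant.

Section 5 contains the calculation on which these results rest. It is a formula of Funk–Hecke type for every sufficiently smooth function of $\operatorname{tr}F^tg$.

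The proofs are given in Section 6.

## 2. PRELIMINARIES

Let $\mathscr E_l$ be the space of real homogeneous harmonic polynomials of degree $l$ on $\mathbb R^3$, with the inner product of $L^2(S^2)$. We call an element *even* or *odd* according to its parity in $x_3$. The even and odd subspaces have dimensions $l+1$ and $l$.

Put $D^l(g)h(x)=h(g^{-1}x)$, and let $dg$ be the probability Haar measure on $SO(3)$. The density of $Z$ is $f_\varepsilon*f_X(\omega)=\int f_\varepsilon(g)f_X(g^{-1}\omega)\,dg$. On $\mathscr E_l$, convolution acts by the *rotational Fourier transform*
$$\hat f^l_\varepsilon=\int_{SO(3)}f_\varepsilon(g)D^l(g)\,dg .$$

Throughout,
$$f_\varepsilon(g)=c(F)\exp(\operatorname{tr}F^tg).\tag{2.1}$$
Write $F=UKV^t$, where $U,V\in SO(3)$ and
$$K=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3),\qquad \kappa_1\geq\kappa_2\geq|\kappa_3| .$$
Thus $\kappa_3$ has the sign of $\det F$. A change of variables gives
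$$\hat f^l_\varepsilon=c(F)\,D^l(U)\,T_l(K)\,D^l(V)^{-1},\qquad T_l(K)=\int e^{\operatorname{tr}Kg}D^l(g)\,dg.\tag{2.2}$$

We call $K$ *generic* if $\kappa_1>\kappa_2>|\kappa_3|$; this allows $\kappa_3=0$. For generic $K$ the following facts are classical; see Whittaker and Watson (1927, Chap. XXIII) and Agnew and Bourget (2008, Section 2). The space $\mathscr E_l$ has an orthogonal basis of *Lamé harmonics*
$$h(x)=x_1^{\gamma_1}x_2^{\gamma_2}x_3^{\gamma_3}\prod_{j=1}^d\ \sum_{i=1}^3\frac{x_i^2}{\theta_j-\kappa_i^2},\tag{2.3}$$
where $\gamma_i\in\{0,1\}$, $\gamma_1+\gamma_2+\gamma_3+2d=l$, $\kappa_3^2<\theta_j<\kappa_1^2$ and $\theta_j\ne\kappa_2^2$. Each is an eigenfunction of $\sum\kappa_i^2J_i^2$, where the $J_i$ are the self-adjoint angular momentum operators. If $B$ is its eigenvalue, then $E(t)=\prod_i(\kappa_i^2-t)^{\gamma_i/2}\prod_j(\theta_j-t)$ solves Lamé's equation
$$4AE''+2A'E'=(l(l+1)t-B)E,\qquad A(t)=\prod_i(t-\kappa_i^2).\tag{2.4}$$
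Since $\sum J_i^2=l(l+1)$ on $\mathscr E_l$, we have
$$B\leq\kappa_1^2\,l(l+1).\tag{2.5}$$

We write $a\ll b$ if $a/b$ is bounded for large $l$ or $n$, and $a\asymp b$ if also $b\ll a$. Implied constants may depend on $F$ and on the smoothness class.

## 3. IDENTIFIABILITY AND ESTIMATION

### 3.1. *Identifiable Errors*

Call $F$ *identifiable* if $f_X\mapsto f_\varepsilon*f_X$ is injective on densities. This holds exactly when every $\hat f^l_\varepsilon$ is invertible, since a small multiple of a null vector can be added to the uniform density.

For $-\kappa_2<\kappa_3<0$ define
$$\alpha=\frac{\sqrt{(\kappa_1^2-\kappa_3^2)(\kappa_2^2-\kappa_3^2)}}{|\kappa_3|},\qquad
\beta=\frac{\kappa_1+\kappa_2}{v_0},\qquad
v_0=\operatorname{artanh}\frac{|\kappa_3|}{\kappa_1}+\operatorname{artanh}\frac{|\kappa_3|}{\kappa_2}.\tag{3.1}$$
We will see that $\beta/\alpha=(\sinh v_0)/v_0$. When $\kappa_3=-\kappa_2<0$ we give $\beta$ its limiting value $0$.

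**THEOREM 3.1.** *Let the error have density (2.1).*

(i) *If $\operatorname{rank}F\leq1$, then $F$ is not identifiable.*

(ii) *If $\operatorname{rank}F\geq2$, and either $\kappa_3\geq0$ or $\kappa_3=-\kappa_2$, then $F$ is identifiable.*

(iii) *In the remaining case $-\kappa_2<\kappa_3<0$, let $\mathscr N_l(r)$ be the kernel of $\hat f^l_\varepsilon$ for the parameter $rF$. Then for every $l\geq1$,*
$$\sum_{r>0}\dim\mathscr N_l(r)=l,$$
*and $\mathscr N_l(r)\neq\{0\}$ implies*
$$\frac{l+1}{\beta}\leq r\leq\frac{l+1}{\alpha}.\tag{3.2}$$
*Every element of $\mathscr N_l(r)$ changes sign under reflection in the plane orthogonal to the third column of $V$.*

In case (iii), therefore, only the degrees with $\alpha\leq l+1\leq\beta$ can be singular for $F$ itself. In particular, convolution has a finite dimensional kernel whenever $\operatorname{rank}F\geq2$.

### 3.2. *Operator Norms*

Put
$$\rho=\frac{\kappa_2+|\kappa_3|}2,\qquad\bar\rho=\frac{\kappa_1+\kappa_2}2 .$$

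**THEOREM 3.2.** *If $\operatorname{rank}F\geq2$, then as $l\to\infty$,*
$$\|(\hat f^l_\varepsilon)^{-1}\|_{\rm op}\asymp\frac{(l+1)!}{\rho^{\,l}}\qquad\text{and}\qquad\|\hat f^l_\varepsilon\|_{\rm op}\gg\frac{\bar\rho^{\,l}}{(l+1)!}.$$

Unless all three singular values of $F$ coincide, the condition number of $\hat f_\varepsilon^l$ thus grows at least geometrically. For this reason our lower bound for the risk will use a particular singular function in place of $\|\hat f^l_\varepsilon\|_{\rm op}$.

### 3.3. *Minimax Risk*

Let $\mathscr F(s,M)$ be the set of densities $f$ whose components $\hat f^l\in\mathscr E_l$ satisfy
$$\sum_{l\geq1}(1+l(l+1))^s\|\hat f^l\|_2^2\leq M^2 .$$
Let $\Pi$ be the projection onto the orthogonal complement of the kernel of convolution. It is the identity when $F$ is identifiable. Define
$$R_n(F)=\inf_{f^n}\ \sup_{f_X\in\mathscr F(s,M)}\mathbb E\|f^n-\Pi f_X\|_2^2,$$
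where the infimum is over estimators based on a random sample $Z_1,\dots,Z_n$.

With $\{Y^l_j\}$ an orthonormal basis of $\mathscr E_l$ and $+$ denoting the Moore–Penrose inverse, the usual series estimator is
$$f^n_X=\sum_{l=0}^m(\hat f^l_\varepsilon)^{+}\hat f_Z^{n,l},\qquad\hat f^{n,l}_Z=\frac1n\sum_{i=1}^n\sum_jY^l_j(Z_i)\,Y^l_j.\tag{3.3}$$

**THEOREM 3.3.** *Fix $F$ of rank at least two, $s>1/2$ and $M>0$. Let $L_n>e\rho$ solve*
$$\left(\frac{L_n}{e\rho}\right)^{L_n}=\sqrt n .$$
*Then*
$$R_n(F)=M^2L_n^{-2s}\,\bigl(1+O(1/L_n)\bigr).$$
*This is attained by (3.3) with $m=\lfloor L_n\rfloor-k$, for any fixed integer $k\geq s+5/2$.*

Since $L_n\sim\log n/(2\log\log n)$, the first order term of the risk does not involve $F$. The anisotropy enters at the next order. Indeed, $\partial\log L_n/\partial\log\rho=1/\log(L_n/\rho)$, so for two parameters of rank at least two,
$$\frac{R_n(F)}{R_n(F')}=1-\frac{2s\log(\rho/\rho')+o(1)}{\log\log n}.$$
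To the accuracy of Theorem 3.3, neither $\kappa_1$ nor the sign of $\det F$ affects the risk.

## 4. EXAMPLES

### 4.1. *Equal Singular Values*

For $F=\kappa I$, Weyl's integration formula gives the familiar expression
$$T_l(\kappa I)=\frac{e^\kappa\{I_l(2\kappa)-I_{l+1}(2\kappa)\}}{2l+1}$$
in modified Bessel functions. This agrees with Theorem 3.2, where $\rho=\kappa$.

For $F=-\kappa I$ with $\kappa$ large, the error is close to a half-turn about a uniformly distributed axis. Here $K=\operatorname{diag}(\kappa,\kappa,-\kappa)$, so the error is identifiable for every $\kappa>0$, and again $\rho=\kappa$.

### 4.2. *One Accurate Axis*

If $g$ is the rotation through the angle $|u|$ about $u\in\mathbb R^3$, then
$$\operatorname{tr}Kg=\operatorname{tr}K-\tfrac12\{(\kappa_2+\kappa_3)u_1^2+(\kappa_1+\kappa_3)u_2^2+(\kappa_1+\kappa_2)u_3^2\}+O(|u|^4).$$
The three coefficients are the local precisions, and the mode is unique exactly when $\kappa_2+\kappa_3>0$. Case (iii) says that the mode is unique and that one precision exceeds the sum of the other two. It therefore arises as soon as the local standard deviation about one axis is less than $1/\sqrt2$ times that about each of the others.

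For example, $K=\operatorname{diag}(3,2,-1)$ has $\alpha=\sqrt{24}$ and $\beta=10/\log6$. The $l$ critical concentrations of degree $l$ then lie between $0.179(l+1)$ and $0.205(l+1)$.

### 4.3. *Rank Two*

When $\kappa_3=0<\kappa_2$, (2.1) is the von Mises–Fisher distribution of an orthonormal 2-frame. It is identifiable, with $\rho=\kappa_2/2$. It is nevertheless a limit of errors that are not identifiable. Indeed, as $\kappa_3\uparrow0$ we have $\alpha\to\infty$ and $\beta/\alpha\to1$, so the interval (3.2) with $l+1=\lceil\alpha\rceil$ shrinks to $r=1$.

Table I collects the cases.

**TABLE I.** Error Type and Identifiability

| Parameter | Mode | Values of $r>0$ for which $rF$ is identifiable |
|---|---|---|
| $\kappa_2=0$ | Not unique | None |
| $\kappa_2>0$, $\kappa_3\geq0$ | Unique | All |
| $-\kappa_2<\kappa_3<0$ | Unique | All but a sequence tending to infinity |
| $\kappa_3=-\kappa_2<0$ | Not unique | All |

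## 5. THE ROTATIONAL FOURIER TRANSFORM

Define $a_0\geq a_1\geq a_2\geq a_3$ by
$$a_0=\kappa_1+\kappa_2+\kappa_3,\qquad a_i=2\kappa_i-a_0\quad(i=1,2,3).$$
The range of $\operatorname{tr}Kg$ is $[a_3,a_0]$, and for generic $K$ the four numbers are distinct. With $\{i,j,k\}=\{1,2,3\}$, put
$$Q(z)=\prod_{\nu=0}^3(z-a_\nu),\qquad N_i(z)=\kappa_iz^2+2\kappa_j\kappa_kz+\kappa_i(\kappa_j^2+\kappa_k^2-\kappa_i^2).$$
To the Lamé harmonic (2.3) we attach the polynomial
$$P_h=N_1^{\gamma_1}N_2^{\gamma_2}N_3^{\gamma_3}\prod_{j=1}^d\{N_3^2+(\theta_j-\kappa_3^2)Q\},\tag{5.1}$$
which has degree at most $2l$.

**THEOREM 5.1.** *Let $K$ be generic and let $h$ be a Lamé harmonic of degree $l$. There is a continuous function $\psi_h$ on $[a_3,a_0]$, determined by*
$$\int_{a_3}^{a_0}\frac{\psi_h(w)\,dw}{(z-w)^{2l+2}}=\frac{P_h(z)}{Q(z)^{l+1/2}},\qquad z>a_0,\tag{5.2}$$
*such that for every $\varphi\in C^l[a_3,a_0]$,*
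$$\int_{SO(3)}\varphi(\operatorname{tr}Kg)\,h(g^{-1}\omega)\,dg=\frac{h(\omega)}{(2l+1)\,l!}\int_{a_3}^{a_0}\varphi^{(l)}(w)\psi_h(w)\,dw.\tag{5.3}$$
*If $h$ is even, then $\psi_h>0$ on $(a_3,a_0)$. If $h$ is odd, then $\psi_h(w)$ has the sign of $w-b$ there, where $b$ is the unique zero of $N_3$ in $(a_2,a_1)$.*

Taking $\varphi(w)=e^{rw}$ gives
$$T_l(rK)h=\frac{r^l\Lambda_h(r)}{(2l+1)\,l!}\,h,\qquad\Lambda_h(r)=\int e^{rw}\psi_h(w)\,dw.\tag{5.4}$$
Together with (2.2), this yields the singular value decomposition of $\hat f^l_\varepsilon$. The zeros of $\Lambda_h$ are located by a symmetry of $\psi_h$.

**THEOREM 5.2.** *Let $K$ be generic with $\kappa_3<0$, and let $h$ be an odd Lamé harmonic of degree $l$. Put $p=\kappa_1\kappa_2/|\kappa_3|$ and $\Psi(v)=e^{lv}\psi_h(p-\alpha e^{-v})$. Then $\Psi>0$ on $(0,v_0)$, and*
$$\Lambda_h(r)=2\alpha\int_0^{v_0}\Psi(v)\,e^{r(p-\alpha\cosh v)}\sinh\{r\alpha\sinh v-(l+1)v\}\,dv.\tag{5.5}$$

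Several earlier ideas enter here. The quaternion form of (2.1) is due to Prentice (1986), and its connection with Gaussian integrals is standard for normalizing constants; see Kume and Wood (2005). For $l=0$, $\psi_h$ is the density of a quadratic form on $S^3$, whose piecewise structure and differential equation were found by Dunkl *et al.* (2015). That Lamé harmonics should appear is suggested by Moser and Veselov (1991), in whose work $\operatorname{tr}Kg$ is the Lagrangian of an integrable discrete rigid body. The null cone computation in Lemma 6.1 is closely related to Whittaker's integral equations for Lamé functions, and the intertwining relation in Lemma 6.2 is a form of the lemma of Bol (1949).

## 6. PROOFS

We first prove Theorems 5.1 and 5.2. We then estimate the eigenvalues, remove the assumption that $K$ is generic, and deduce Theorems 3.1 and 3.2. The two bounds of Theorem 3.3 come last. Until Lemma 6.4, $K$ is generic.

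### 6.1. *A Gaussian Integral*

Put $c_\nu=(z-a_\nu)^{-1}$, $\sigma=\sum c_\nu=Q'/Q$, and $\Delta_i=c_0+c_i-c_j-c_k$. Adding the fractions shows that $\Delta_i=4N_i/Q$. Expanding the products, and using $c_\nu'=-c_\nu^2$, we find
$$\Delta_i^2-\Delta_j^2=4(c_0-c_k)(c_i-c_j)=\frac{16(\kappa_i^2-\kappa_j^2)}Q,$$
$$2\Delta_i'=-\sigma\Delta_i-\Delta_j\Delta_k,\qquad\sigma^2+\sum_i\Delta_i^2=-4\sigma'.$$
By the first identity, the rational function
$$t=\kappa_i^2-N_i^2/Q\tag{6.1}$$
does not depend on $i$. The second gives $t'=Q\Delta_1\Delta_2\Delta_3/16$. From this and the third,
$$Q\,t'^2=-16A(t),\qquad\frac{Q'^2}Q+16t=\frac43Q''+\frac{16}3\operatorname{tr}K^2.\tag{6.2}$$

For a real diagonal matrix $W$ and $h\in\mathscr E_l$, let $S_l(W)h$ be the harmonic part of $h(Wx)$. It is the unique element of $\mathscr E_l$ which agrees with $h(Wx)$ on the *null cone* $\{x\in\mathbb C^3:\sum x_i^2=0\}$. If $\mathscr E_l$ is identified with the traceless symmetric tensors, whose inner product is proportional to that of $L^2(S^2)$, then $S_l(W)$ is the compression of $W^{\otimes l}$.

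**LEMMA 6.1.** *For a Lamé harmonic $h$ of degree $l$ and $z>a_0$,*
$$\int(z-\operatorname{tr}Kg)^{-l-2}D^l(g)h\,dg=\frac{(2l)!}{l!\,(l+1)!}\,\frac{P_h(z)}{Q(z)^{l+1/2}}\,h .$$

*Proof.* For a quaternion $q$ let $R(q)x=qx\bar q$, so that $R(q)=|q|^2g$ with $g\in SO(3)$. The diagonal entries of $R(q)$ are $q_0^2+q_i^2-q_j^2-q_k^2$, and the other entries contain only mixed products. Hence $\operatorname{tr}KR(q)=\sum a_\nu q_\nu^2$.

Let the $q_\nu$ be independent centered normal variables with variances $c_\nu$. Then $\mathbb ER(q)=\Delta=\operatorname{diag}(\Delta_i)$. The uniform distribution on $S^3$ maps to Haar measure, so integration in polar coordinates gives
$$\mathbb E\,h(R(q)^tx)=2^l(l+1)!\,Q^{1/2}\int(z-\operatorname{tr}Kg)^{-l-2}h(g^{-1}x)\,dg.\tag{6.3}$$

Next, $(e_1-ie_2)^tR(q)(e_1+ie_2)=2(q_0-iq_3)^2$. Every null vector is a multiple of a rotation of $e_1+ie_2$, and $R$ is multiplicative. Therefore $x^tR(q)\zeta$ is the square of a complex linear form in $q$ for all null vectors $x$ and $\zeta$. The formula for normal moments yields
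$$\mathbb E(x^tR(q)\zeta)^l=(2l-1)!!\,(x^t\Delta\zeta)^l.$$
The polynomials $(\zeta^tx)^l$ span the complexification of $\mathscr E_l$, and the left side of (6.3) is harmonic in $x$. It consequently equals $(2l-1)!!\,S_l(\Delta)h$.

Finally, on the null cone (6.1) gives
$$\sum_i\frac{N_i^2x_i^2}{\theta-\kappa_i^2}=Q\sum_i\frac{(\kappa_i^2-t)x_i^2}{\theta-\kappa_i^2}=Q\cdot(\theta-t)\sum_i\frac{x_i^2}{\theta-\kappa_i^2},\tag{6.4}$$
and $Q\cdot(\theta-t)=N_3^2+(\theta-\kappa_3^2)Q$. Thus $S_l(\Delta)h=(4/Q)^lP_hh$. Substitute this in (6.3) and use $2^l(2l-1)!!=(2l)!/l!$. ∎

### 6.2. *The Sign of the Weight*

Fix $h$, and write $P=P_h$ and $G=PQ^{-l-1/2}$. By (2.4) and (6.2), the function $PQ^{-l/2}$, which is locally $\pm E(t(z))$, solves
$$Qy''+\tfrac12Q'y'+4\{l(l+1)t-B\}y=0.\tag{6.5}$$
With $\partial=d/dz$, define
$$\mathscr L_l=Q\partial^2-(l-\tfrac12)Q'\partial+\tfrac16l(2l-1)Q''+\tfrac43l(l+1)\operatorname{tr}K^2-4B .$$

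**LEMMA 6.2.** *On an interval where $Q\neq0$, a function $y$ solves (6.5) if and only if $\mathscr L_l(|Q|^{l/2}y)=0$. Moreover,*
$$\mathscr L_lP=0,\qquad\mathscr L_{-l-1}G=0,\qquad\partial^{2l+1}\mathscr L_l=\mathscr L_{-l-1}\partial^{2l+1}.$$

*Proof.* For $y=|Q|^{-l/2}Y$, the left side of (6.5) is $|Q|^{-l/2}$ times
$$QY''-(l-\tfrac12)Q'Y'+\Bigl\{\frac{l(l+1)}4\Bigl(\frac{Q'^2}Q+16t\Bigr)-\frac l2Q''-4B\Bigr\}Y,$$
which is $\mathscr L_lY$ by (6.2). Equation (6.5) is unchanged when $l$ is replaced by $-l-1$, so the equations for $P$ and $G$ both follow.

Let $\nu=2l+1$. By Leibniz's rule, the coefficient of $Q^{(j)}\partial^{\nu+2-j}$ in $\partial^\nu\mathscr L_l$ is
$$\binom\nu j-\frac{\nu-2}2\binom\nu{j-1}+\frac{(\nu-1)(\nu-2)}{12}\binom\nu{j-2}.$$
For $j=0,\dots,4$ this equals $1$, $(\nu+2)/2$, $(\nu+1)(\nu+2)/12$, $0$, $0$. These are the coefficients of $\mathscr L_{-l-1}\partial^\nu$, and $Q^{(5)}=0$. ∎

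*Proof of Theorem 5.1.* **Construction.** The function $G$ extends analytically to $\mathbb C\setminus[a_3,a_0]$ and is $O(z^{-2l-2})$ at infinity. Hence there is a unique analytic function $\Phi$ on this domain which vanishes at infinity and satisfies $\Phi^{(2l+1)}=-(2l+1)!\,G$. It is real on the real axis outside $[a_3,a_0]$.

Near a zero $a$ of $Q$, in the upper half-plane, termwise integration gives
$$\Phi(z)=\text{a polynomial}+(z-a)^{l+1/2}\times\text{an analytic function}.\tag{6.6}$$
The second term is real on the side of $a$ where $Q>0$, because $G$ is real there. So $\psi(w)=-\pi^{-1}\operatorname{Im}\Phi(w+i0)$ is continuous, and is analytic between the zeros of $Q$.

Cauchy's formula gives $\Phi(z)=\int\psi(w)(z-w)^{-1}dw$, and differentiation gives (5.2). Lemma 6.1 is now (5.3) for $\varphi(w)=(z-w)^{-l-2}$. Expansion in powers of $1/z$ proves (5.3) for polynomials, which are dense in $C^l$. The same expansion shows that (5.2) determines the moments of $\psi$, and hence $\psi$.

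**The middle interval.** By Lemma 6.2, $\mathscr L_l\Phi$ is a polynomial, and it is real for $z>a_0$. Taking imaginary parts, we obtain $\mathscr L_l\psi=0$ between the zeros of $Q$.

On $(a_2,a_1)$ we have $Q>0$, so $G$ is real and $\psi$ is a polynomial. The Wronskian of $\psi$ and $P$ is a constant multiple of $Q^{l-1/2}$ and is also a polynomial, so it vanishes. Thus $\psi=CP$ on $[a_2,a_1]$ for a constant $C$. By (6.6),
$$\begin{aligned}\psi(w)&=O(|w-a|^{l+1/2})&&\text{at }a=a_0,a_3,\\ \psi(w)-CP(w)&=O(|w-a|^{l+1/2})&&\text{at }a=a_1,a_2.\end{aligned}\tag{6.7}$$

The residues of $\Delta_i=4N_i/Q$ show that $N_i(a_\nu)=\pm Q'(a_\nu)/4\ne0$. In particular $N_i(a_0)>0$ and $N_3(a_2)<0<N_3(a_1)$. So $N_3$ has exactly one zero $b$ in $(a_2,a_1)$, and it is simple.

For $\theta>\kappa_3^2$, the polynomial $N_3^2+(\theta-\kappa_3^2)Q$ is positive on $[a_2,a_1]$. By (6.1) this includes $N_1^2$ and $N_2^2$. Therefore $P$ has no zero in $[a_2,a_1]$ if $h$ is even, and has only the simple zero $b$ there if $h$ is odd.

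**The outer intervals.** On $(a_1,a_0)$ and $(a_3,a_2)$ we have $Q<0$, so $t\geq\kappa_1^2$ by (6.1). In the variable $\tau=\int|Q|^{-1/2}dw$, the function $y=|Q|^{-l/2}\psi$ satisfies
$$y_{\tau\tau}=4\{l(l+1)t-B\}\,y.\tag{6.8}$$
The coefficient is nonnegative by (2.5). Hence the square of any real solution of (6.8) is convex in $\tau$.

By (6.7), $y$ tends to zero at the outer endpoint of each interval, so $y^2$ is nondecreasing as we move inward. Being analytic, $y$ either vanishes identically on that interval or has no zero in it.

If $C=0$, then (6.7) shows that $y$ also tends to zero at the inner endpoints. This would give $\psi\equiv0$, contradicting (5.2). Hence $C\neq0$, and $\psi$ has no zero in $(a_3,a_2]\cup[a_1,a_0)$.

Finally, $P(a_0)>0$, so the right side of (5.2) tends to $+\infty$ as $z\downarrow a_0$. Thus $\psi$ cannot be negative on $(a_1,a_0)$. This fixes its sign everywhere. ∎

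*Proof of Theorem 5.2.* Write $k=|\kappa_3|$. The numbers $k(p-a_\nu)$, for $\nu=0,1,2,3$, are
$$(\kappa_1-k)(\kappa_2-k),\quad(\kappa_1+k)(\kappa_2-k),\quad(\kappa_1-k)(\kappa_2+k),\quad(\kappa_1+k)(\kappa_2+k).$$
Also $N_3(w)=\kappa_3\{(w-p)^2-\alpha^2\}$. Hence, for some $v_1\in(0,v_0)$, the increasing map $w(v)=p-\alpha e^{-v}$ sends $-v_0,-v_1,0,v_1,v_0$ to $a_3,a_2,b,a_1,a_0$. In particular $\Psi>0$ on $(0,v_0)$. Moreover $\alpha\sinh v_0=(a_0-a_3)/2=\kappa_1+\kappa_2$, so
$$\alpha v\leq\alpha\sinh v\leq\beta v,\qquad0\leq v\leq v_0.\tag{6.9}$$

In the variable $v$,
$$e^{2v}Q=4\alpha^4(\cosh v-\cosh v_0)(\cosh v-\cosh v_1),\qquad e^vN_3=2k\alpha^2\sinh v .$$
So $t$ is an even function of $v$. By (6.1), the analytic functions $e^vN_1$ and $e^vN_2$ have even squares. They do not vanish at $v=0$, so they are even. It follows from (5.1) that $e^{lv}P$ is odd, and therefore $\Psi$ is odd on $[-v_1,v_1]$.

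The operator $|Q|^{1/2}d/dw$ is an even function times $d/dv$, so (6.8) is invariant under $v\mapsto-v$. With $y=(e^{2v}|Q|)^{-l/2}\Psi$, the function $y(v)+y(-v)$ thus solves (6.8) on $(v_1,v_0)$. By (6.7) and the oddness of $e^{lv}P$, it tends to zero at both endpoints. Its square is convex in $\tau$, so it vanishes.

Hence $\Psi$ is odd on $[-v_0,v_0]$. Formula (5.5) follows on pairing $v$ with $-v$ in
$$\Lambda_h(r)=\alpha\int_{-v_0}^{v_0}e^{rw(v)-(l+1)v}\,\Psi(v)\,dv.\qquad∎$$

### 6.3. *The Size of the Eigenvalues*

Put $\mu_h=\kappa_1^{\gamma_1}\kappa_2^{\gamma_2}\prod_j\theta_j$. Since $Q=z^4+O(z^2)$, the $j$th factor in (5.1) is $\theta_jz^4+4\kappa_1\kappa_2\kappa_3z^3+O(z^2)$. Comparing the first two terms of (5.2) at infinity gives
$$\int\psi_h=\kappa_3^{\gamma_3}\mu_h,\tag{6.10}$$
and, when $h$ is odd and $\kappa_3\geq0$,
$$\int w\,\psi_h(w)\,dw\geq\frac{\kappa_1\kappa_2}{l+1}\,\mu_h.\tag{6.11}$$

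**LEMMA 6.3.** *Let $l\geq1$. For even $h$, $\mu_h\geq\rho^l/3$. Some even $h$ has $\mu_h\leq2\rho^l$, and some even $h$ has $\mu_h\geq\bar\rho^{\,l}$. For odd $h$, $\mu_h\geq\rho^{l-1}/6$, and if $\kappa_3=0$ then also $\mu_h\geq c\,l\rho^{l-1}$ with an absolute constant $c>0$.*

*Proof.* Neither $h$ nor $\mu_h$ depends on the sign of $\kappa_3$, so assume $\kappa_3\geq0$. Let $\tilde S(K)$ equal $S_l(K)$ on the even subspace and $S_l(K)/\kappa_3$ on the odd subspace. This is a polynomial in $K$, so it is defined for $\kappa_3=0$ as well. On the null cone,
$$\sum_i\frac{\kappa_i^2x_i^2}{\theta-\kappa_i^2}=\theta\sum_i\frac{x_i^2}{\theta-\kappa_i^2},$$
and so $\tilde S(K)h=\mu_hh$.

By the tensor description of $S_l$, the even harmonics $\operatorname{Re}(x_2+ix_3)^l$ and $\operatorname{Re}(x_1+ix_2)^l$ have Rayleigh quotients
$$\rho^l+\Bigl(\frac{\kappa_2-\kappa_3}2\Bigr)^l\qquad\text{and}\qquad\bar\rho^{\,l}+\Bigl(\frac{\kappa_1-\kappa_2}2\Bigr)^l .$$
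This proves the two existence statements.

Let $K_0=\operatorname{diag}(\kappa_2,\kappa_2,\kappa_3)$. Since $K^{\otimes l}\geq K_0^{\otimes l}$, we have $\tilde S(K)\geq\tilde S(K_0)$, by continuity also when $\kappa_3=0$. It remains to bound the eigenvalues of $\tilde S(K_0)$ from below.

Let $j+k=l$, and let $\xi$ have density proportional to $(1-\xi^2)^{j-1/2}$ on $(-1,1)$. By Laplace's integral, the usual spherical harmonics are, up to scale, the real and imaginary parts of
$$(x_1+ix_2)^j\,\mathbb E\bigl(x_3+i\xi\sqrt{x_1^2+x_2^2}\bigr)^k .$$
They have the parity of $k$. Restriction to the null cone shows that they are eigenfunctions of $S_l(K_0)$, with eigenvalues
$$e(j,k)=\kappa_2^{\,j}\,\frac{\mathbb E(\kappa_3+\kappa_2\xi)^k}{\mathbb E(1+\xi)^k}
=\kappa_2^{\,j}\,\frac{\int_0^1\{\rho-\kappa_2(1-u)\}^k\{u(1-u)\}^{j-1/2}du}{\int_0^1u^k\{u(1-u)\}^{j-1/2}du}.$$

Suppose $k$ is even. In the numerator substitute $1-u=(\rho/\kappa_2)(1-v)$, and retain only $0\leq v\leq1$. Since $1/2\leq\rho/\kappa_2\leq1$, we have $u\geq v$ and $u^{j-1/2}\geq v^j$. Thus
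$$e(j,k)\geq\rho^{j+k}(\rho/\kappa_2)^{1/2}\,\mathbb E\,\eta^{1/2},$$
where $\eta$ has the beta distribution with parameters $k+j+\frac12$ and $j+\frac12$. As $\mathbb E\eta^{1/2}\geq\mathbb E\eta\geq1/2$, we obtain $e(j,k)\geq\rho^{j+k}/3$.

Suppose $k$ is odd. The binomial theorem and the symmetry of $\xi$ give $\kappa_3^{-1}\mathbb E(\kappa_3+\kappa_2\xi)^k\geq\mathbb E(\kappa_3+\kappa_2\xi)^{k-1}$. Also $\mathbb E(1+\xi)^k\leq2\,\mathbb E(1+\xi)^{k-1}$. Hence $e(j,k)/\kappa_3\geq e(j,k-1)/2\geq\rho^{l-1}/6$.

At $\kappa_3=0$, evaluation of the beta integrals shows that this eigenvalue is
$$\kappa_2^{\,l-1}\frac{k\,\mathbb E\xi^{k-1}}{\mathbb E(1+\xi)^k}=\kappa_2^{\,l-1}\frac{(l+j)!!\,(l-j)!!}{(2l-1)!!}.$$
It is smallest at the least admissible $j$, which is $0$ or $1$. There Wallis's formula gives $(l+j)!!\,(l-j)!!\asymp l!\sqrt l$, while $(2l-1)!!\asymp2^l\,l!/\sqrt l$. Since $\rho=\kappa_2/2$, the last assertion follows. ∎

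**LEMMA 6.4.** *Let $\kappa_2>0$, with $K$ not necessarily generic, and let $l\geq1$. Then $\mathscr E_l$ has an orthonormal basis of $l+1$ even and $l$ odd functions $h$ satisfying the first equation of (5.4), with entire functions $\Lambda_h$. For a constant $c>0$ depending only on $K$, the following hold.*

(a) *If $h$ is even, then $\Lambda_h(r)\geq e^{ra_3}\rho^l/3$ for $r\geq0$. Some even $h$ has $\Lambda_h(1)\leq2e^{a_0}\rho^l$, and some even $h$ has $\Lambda_h(1)\geq e^{a_3}\bar\rho^{\,l}$.*

(b) *If $h$ is odd and $\kappa_3\geq0$, then $\Lambda_h(1)\geq c\rho^l$.*

(c) *If $h$ is odd, $\kappa_3<0$ and $l+1>\beta$, then $-\Lambda_h(1)\geq c\,\{1-\beta/(l+1)\}\rho^l$.*

(d) *If $h$ is odd and $-\kappa_2<\kappa_3<0$, then $\Lambda_h$ has exactly one real zero, and it satisfies (3.2).*

*Proof.* First let $K$ be generic, and take the normalized Lamé harmonics. Part (a) follows from $\psi_h>0$, (6.10) and Lemma 6.3.

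If $\kappa_3\geq0$, then $\operatorname{tr}Kg=\sum\kappa_i\langle ge_i,e_i\rangle$ is a positive definite function on $SO(3)$. So are its powers, whose Fourier transforms are therefore positive semidefinite. This extends the positivity used by Kim and Koo (2002). By (5.3), all moments of $\psi_h$ are nonnegative. For odd $h$, (6.10) and (6.11) then give
$$\Lambda_h(1)\geq\Bigl(\kappa_3+\frac{\kappa_1\kappa_2}{l+1}\Bigr)\mu_h ,$$
and Lemma 6.3 proves (b).

For $0\leq x'\leq x$ with $x>0$, concavity of $1-e^{-2x}$ gives $\sinh(x-x')\geq e^{-x'}(1-x'/x)\sinh x$. Apply this in (5.5) with $x=(l+1)v$ and $x'=\alpha\sinh v$. By (6.9) and the inequality $p-\alpha e^v\geq a_3$,
$$-\Lambda_h(1)\geq e^{a_3}\Bigl(1-\frac\beta{l+1}\Bigr)(-\Lambda_h(0)).$$
Since $-\Lambda_h(0)=|\kappa_3|\mu_h\geq|\kappa_3|\rho^{l-1}/6$, this proves (c).

For (d), note that $e^{-br}\Lambda_h(r)$ is nondecreasing on $\mathbb R$, because its derivative is $\int(w-b)e^{r(w-b)}\psi_h(w)\,dw$. It is negative at $r=0$. By (5.5) and (6.9), it is nonpositive at $(l+1)/\beta$ and nonnegative at $(l+1)/\alpha$. A nonconstant analytic function which is nondecreasing is strictly increasing, so (d) follows.

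For arbitrary $K$, fix $l$ and consider the generic matrices $\operatorname{diag}(\kappa_1+2\delta,\kappa_2+\delta,\kappa_3)$ with $\delta\downarrow0$. Along a subsequence, the normalized Lamé bases and the numbers $b$ converge. The operators $T_l(rK)$ converge locally uniformly in $r\in\mathbb C$. By the maximum principle, so do the functions $\Lambda_h$, and the first equation of (5.4) holds in the limit.

The constants obtained above have positive limits, since $\kappa_3$ is held fixed. Also $\beta$ converges, with limit $0$ if $\kappa_3=-\kappa_2$. Thus (a)–(c) pass to the limit. So do the monotonicity, the bound on $\Lambda_h(0)$ and the two sign conditions from which (d) was deduced. ∎

*Proof of Theorems 3.1 and 3.2.* If $\kappa_2=0$, then $\operatorname{tr}Kg$ is unchanged when $g$ is multiplied on the right by a rotation about $e_1$. Hence $T_l(K)$ factors through the projection onto the one dimensional space of harmonics that are zonal about $e_1$. This proves Theorem 3.1(i).

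If $\kappa_2>0$, then by (2.2) the singular values of $\hat f^l_\varepsilon$ for the parameter $rF$ are
$$\frac{c(rF)\,r^l\,|\Lambda_h(r)|}{(2l+1)\,l!}.$$
Part (ii) follows from (a)–(c), with $\beta=0$ when $\kappa_3=-\kappa_2$. In case (iii), (a) shows that no even $h$ lies in a kernel. By (d), each of the $l$ odd $h$ lies in the kernel of $T_l(rK)$ for exactly one $r>0$, and this $r$ satisfies (3.2). Since $\mathscr N_l(r)=D^l(V)\ker T_l(rK)$, part (iii) follows.

For Theorem 3.2, (a)–(c) show that $\min_h|\Lambda_h(1)|\asymp\rho^l$ and $\max_h|\Lambda_h(1)|\gg\bar\rho^{\,l}$ as $l\to\infty$. Finally, $(2l+1)\,l!\asymp(l+1)!$. ∎

### 6.4. *The Upper Bound*

Write $L=L_n$ and $m=\lfloor L\rfloor-k$. The expectation of (3.3) is the part of $\Pi f_X$ of degree at most $m$. Its squared bias is therefore at most
$$M^2(m+1)^{-2s}=M^2L^{-2s}(1+O(1/L)).$$

By the addition formula, $\mathbb E\|\hat f_Z^{n,l}-\hat f_Z^l\|_2^2\leq(2l+1)/(4\pi n)$. By Theorem 3.2 and Stirling's formula, the integrated variance is at most a constant times
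$$\frac1n\sum_{l=0}^m(2l+1)\frac{(l+1)!^2}{\rho^{2l}}\ll\frac{m^4}n\Bigl(\frac m{e\rho}\Bigr)^{2m}\leq\frac{L^4}n\Bigl(\frac L{e\rho}\Bigr)^{2L-2k}\ll L^{4-2k}.$$
Since $4-2k\leq-2s-1$, the maximum risk of (3.3) is at most $M^2L^{-2s}(1+O(1/L))$.

### 6.5. *The Lower Bound*

As is usual when the bias dominates, two hypotheses suffice. Let $l=\lceil L\rceil$. By Theorem 3.2 there is a unit vector $h\in\mathscr E_l$ with
$$\|\hat f^l_\varepsilon h\|_2\ll\frac{\rho^l}{(l+1)!}\ll l^{-3/2}\Bigl(\frac{e\rho}l\Bigr)^l\leq l^{-3/2}n^{-1/2}.$$
Put
$$f_\pm=\frac1{4\pi}\pm\delta h,\qquad\delta=M(1+l(l+1))^{-s/2}.$$
The addition formula gives $\|h\|_\infty^2\leq(2l+1)/(4\pi)$. Since $s>1/2$, for large $n$ we have $f_\pm\geq1/(8\pi)$, and so $f_\pm\in\mathscr F(s,M)$. Also $\Pi f_\pm=f_\pm$ for large $n$, by Theorem 3.1.

The densities $f_\varepsilon*f_\pm$ are again at least $1/(8\pi)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that the divergence between the laws $\mathbb P_\pm$ of the whole sample is at most
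$$32\pi n\delta^2\|\hat f^l_\varepsilon h\|_2^2\ll l^{-3}.$$
By Pinsker's inequality, $\int\min(d\mathbb P_+,d\mathbb P_-)=1-O(l^{-3/2})$.

Every estimator satisfies $\|f^n-f_+\|_2^2+\|f^n-f_-\|_2^2\geq2\delta^2$. Averaging the two risks, we conclude that
$$R_n(F)\geq\delta^2\int\min(d\mathbb P_+,d\mathbb P_-)=M^2L^{-2s}(1+O(1/L)).$$
Together with Section 6.4, this proves Theorem 3.3. ∎

## REFERENCES

1. A. F. Agnew and A. Bourget, Semiclassical density of states for the quantum asymmetric top, *J. Phys. A* **41** (2008); arXiv:0706.4127.
2. G. Bol, Invarianten linearer Differentialgleichungen, *Abh. Math. Sem. Univ. Hamburg* **16** (1949), 1–28.
3. C. F. Dunkl, P. Gawron, Ł. Pawela, Z. Puchała, and K. Życzkowski, Real numerical shadow and generalized B-splines, *Linear Algebra Appl.* **479** (2015), 12–51.
4. S. Efromovich, Density estimation for the case of supersmooth measurement error, *J. Amer. Statist. Assoc.* **92** (1997), 526–535.
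5. D. M. Healy, H. Hendriks, and P. T. Kim, Spherical deconvolution, *J. Multivariate Anal.* **67** (1998), 1–22.
6. J. M. Jeon and I. Van Keilegom, Density estimation and regression analysis on $\mathbb S^d$ in the presence of measurement error, arXiv:2301.03000, 2023.
7. C. G. Khatri and K. V. Mardia, The von Mises–Fisher matrix distribution in orientation statistics, *J. Roy. Statist. Soc. Ser. B* **39** (1977), 95–106.
8. P. T. Kim, On the characteristic function of the matrix von Mises–Fisher distribution with application to $SO(N)$-deconvolution, *in* "High Dimensional Probability II," pp. 477–492, Birkhäuser, Boston, 2000.
9. P. T. Kim and J.-Y. Koo, Optimal spherical deconvolution, *J. Multivariate Anal.* **80** (2002), 21–42.
10. P. T. Kim, J.-Y. Koo, and H. J. Park, Sharp minimaxity and spherical deconvolution for super-smooth error distributions, *J. Multivariate Anal.* **90** (2004), 384–392.
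11. P. T. Kim and D. St. P. Richards, Deconvolution density estimation on compact Lie groups, *Contemp. Math.* **287** (2001), 155–171.
12. A. Kume and A. T. A. Wood, Saddlepoint approximations for the Bingham and Fisher–Bingham normalising constants, *Biometrika* **92** (2005), 465–476.
13. T. Lee, Bayesian attitude estimation with the matrix Fisher distribution on $SO(3)$, *IEEE Trans. Automat. Control* **63** (2018), 3377–3392.
14. J. Moser and A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, *Comm. Math. Phys.* **139** (1991), 217–243.
15. M. J. Prentice, Orientation statistics without parametric assumptions, *J. Roy. Statist. Soc. Ser. B* **48** (1986), 214–222.
16. T. Sei, H. Shibata, A. Takemura, K. Ohara, and N. Takayama, Properties and applications of Fisher distribution on the rotation group, *J. Multivariate Anal.* **116** (2013), 440–455.
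17. E. T. Whittaker and G. N. Watson, "A Course of Modern Analysis," 4th ed., Cambridge Univ. Press, Cambridge, 1927.
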